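# The Critical Batch Size of Active Importance Sampling with Recycled Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Active importance sampling (IS) lowers the variance of a policy gradient (PG) estimate by learning the behavioral policy that collects the data. Papini et al. (2024) analyze this learning step with fresh on-policy samples, but their practical algorithm refits the behavioral policy on the trajectories it has just produced. We ask when this loop is stable. For linear-Gaussian policies with $d$ parameters, a fixed target policy, and batches of $N\asymp d$ trajectories, we derive its exact high-dimensional limit. The result needs two regularity conditions and no realizability. There is a critical batch size $N_c$, and $N_c\ge e\,d$ whatever the dynamics and rewards. Below $N_c$, the relative variance diverges, even if the loop starts at the exact cross-entropy solution. Above $N_c$, after a warm start, the second moment stays within a factor $e$ of that solution's for $\exp(c\log^2 d)$ iterations. This duration is optimal up to the constant $c$: for feedforward policies, the loop later collapses at every ratio $N/d$. We also determine how damping moves the threshold.

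## 1 Introduction

*Policy gradient* methods improve a parametric policy along an estimated gradient of its return, and the variance of the estimate limits their speed. *Active importance sampling* reduces this variance by choosing the *behavioral policy* that generates the trajectories. Papini et al. (2024) call this choice *behavioral policy optimization* (BPO). They identify the ideal trajectory distribution and fit a policy to it by weighted cross-entropy.

Their theory draws a new on-policy batch for each fit. Their practical algorithm avoids this cost with an *offline* fit, which reuses the previous gradient batch. In their learning experiments, the defensive coefficient is zero, so the behavioral policy is trained on its own output. We call this scheme *recycling*.

Recycling looks harmless, since importance weights correct for the source of the data. With an infinite batch, one fit returns the exact solution from any starting point. With a finite batch there is feedback. An error in the behavioral policy makes the weights more variable, and more variable weights produce a larger error at the next fit. *How large must the batch be for a behavioral policy to be safely learned from its own trajectories?*

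**Original Contributions** We answer this question for linear-Gaussian policies in high dimension.

- We define a critical batch size $N_c$ by a variational formula and prove that $N_c\ge e\,d$. We compute it exactly when the Fisher information does not depend on the trajectory (Section 3).
- We prove that the gradient variance follows a deterministic matrix recursion. This yields a dichotomy at $N_c$: recycling either costs at most a factor $e$ or diverges. We also show that stability lasts a quasi-polynomial number of iterations and, in general, no longer (Section 4).
- We show that damping with step $\eta$ moves the threshold to $\frac{\eta}{2-\eta}N_c$, and that the recursion remains valid when the target policy moves slowly (Section 6).

All proofs are in Appendix B.

## 2 Preliminaries

**Notation** For symmetric $d\times d$ matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|A\|$ is the operator norm, and $\preceq$ is the positive semidefinite order. We put $\|A\|_\diamond=\sqrt d\,\|A\|_{\mathrm F}$, so that $|\langle A,B\rangle|\le\|A\|\,\|B\|_\diamond$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.

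An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-\exp(-c\log^2d)$ for all $d\ge d_0$. The constants $c,C,d_0$ may depend on the quantities declared fixed in a statement. They do not otherwise depend on the decision process, which may change with $d$.

**Gaussian Policies** Consider a Markov decision process (MDP) with horizon $T$, trajectories $\tau=(s_0,a_0,\dots,s_{T-1},a_{T-1})$ and return $R(\tau)$. The state may include the time index. The policies are
$$\pi_\vartheta(\cdot|s)=\mathcal N(\Phi(s)^\top\vartheta,\,I),\qquad \vartheta\in\mathbb R^d,$$
where $\Phi$ is a matrix of features. Any fixed nonsingular action covariance reduces to this case by rescaling. Let $p_\vartheta$ be the law of $\tau$ and $J(\vartheta)$ the expected return. The *information* of a trajectory is
$$F(\tau)=-\nabla^2\log p_\vartheta(\tau)=\sum_{t}\Phi(s_t)\Phi(s_t)^\top .$$

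**Behavioral Policy Optimization** Fix a target parameter $\theta$ and an unbiased single-trajectory gradient estimator $g_\theta$, such as REINFORCE, $g_\theta=R\,\nabla\log p_\theta$. Put
$$Z=\mathbb E_{p_\theta}\|g_\theta\|>0,\qquad h=\|g_\theta\|/Z,\qquad p_*=h\,p_\theta .$$
Among all trajectory distributions, $p_*$ minimizes the variance (the trace of the covariance) of the IS gradient estimator (Papini et al., 2024). The *cross-entropy solution* is
$$\theta^\dagger=\arg\min_\vartheta D_{\mathrm{KL}}(p_*\|p_\vartheta).$$
We do not assume that $p_{\theta^\dagger}=p_*$.

## 3 Recycled Behavioral Policy Optimization

Algorithm 1 is the offline fit of Papini et al. (2024, Section 6.1), without defensive samples and with the target held fixed. Ties are broken by least norm.

> **Algorithm 1: Recycled BPO.** Given $\theta$, $\tilde\theta_0$ and a batch size $N$, repeat for $k=0,1,\dots$
>
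> 1. Collect independent trajectories $\tau_1,\dots,\tau_N\sim p_{\tilde\theta_k}$.
> 2. Output $v_k=\frac1N\sum_i\frac{p_\theta(\tau_i)}{p_{\tilde\theta_k}(\tau_i)}\,g_\theta(\tau_i)$.
> 3. Set $\tilde\theta_{k+1}\in\arg\max_\vartheta\sum_i\frac{p_\theta(\tau_i)}{p_{\tilde\theta_k}(\tau_i)}\,\|g_\theta(\tau_i)\|\log p_\vartheta(\tau_i)$.

### 3.1 Closed-form update

We make two assumptions, with fixed constants $\kappa,\nu\ge1$.

**Assumption 1 (Bounded Information).** The matrix $\bar F=\mathbb E_{p_*}[F]$ is finite and positive definite, and $F(\tau)\preceq\kappa\bar F$ for all $\tau$.

**Assumption 2 (Moments).** $\mathbb E_{p_\theta}[h^q]\le e^{\nu q^2}$ for all $q\ge1$.

Assumption 1 bounds a condition number. Here are three examples, with $\|\phi(s)\|\le1$ and $\phi_t=\phi(s_t)$.

- Time-varying feedback, with mean action $\vartheta_t^\top\phi(s_t)$, satisfies it with $1/\kappa=\min_t\lambda_{\min}(\mathbb E_{p_*}\phi_t\phi_t^\top)$, for any horizon.
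- Stationary feedback, with mean action $K\phi(s_t)$, satisfies it with $1/\kappa=\lambda_{\min}(\mathbb E_{p_*}\frac1T\sum_t\phi_t\phi_t^\top)$, for any number of actuators.
- *Feedforward* policies, with mean action $\vartheta_t$, have $F\equiv I$ and $\kappa=1$.

Assumption 2 holds if $h$ is bounded by a constant. It also holds for REINFORCE when $F\preceq I$ and $Z\ge c\sqrt d\,\sup|R|$.

The fit is equivariant under linear changes of parameter. We therefore choose coordinates in which $\bar F=I$, keeping the function $h$ unchanged. Write $P_x=p_{\theta^\dagger+x}$, with expectation $\mathbb E_x$. The *error* at iteration $k$ is $x_k=\tilde\theta_k-\theta^\dagger$, and on-policy sampling corresponds to $x_{\rm on}=\theta-\theta^\dagger$. Define
$$U=\nabla\log p_{\theta^\dagger},\qquad L_x=\frac{dP_x}{dP_0}=e^{x^\top U-\frac12x^\top Fx},\qquad W=\frac{dp_*}{dP_0},\qquad w_x=\frac W{L_x}.$$
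Optimality of $\theta^\dagger$ and our choice of coordinates give, for every $x$,
$$\mathbb E_x[w_xU]=0,\qquad \mathbb E_x[w_xF]=I. \tag{1}$$
With a batch from $P_x$, step 3 returns the error
$$x^+=\Big(\frac1N\sum_iw_x(\tau_i)F(\tau_i)\Big)^{-1}\frac1N\sum_iw_x(\tau_i)U(\tau_i) \tag{2}$$
whenever the inverse exists.

We measure performance by the *relative second moment* $\rho(x)=\mathbb E_x[w_x^2]\ge1$. It determines the gradient variance:
$$\operatorname{Var}[v_k\mid x_k]=\frac{Z^2\rho(x_k)-\|\nabla J(\theta)\|^2}{N}.$$
Put $\rho_\dagger=\rho(0)$ and $\rho_{\rm on}=\rho(x_{\rm on})$. By (1) and Jensen's inequality,
$$\tfrac12\|x\|^2=D_{\mathrm{KL}}(p_*\|P_x)-D_{\mathrm{KL}}(p_*\|P_0)\le\log\rho(x). \tag{3}$$

### 3.2 Critical batch size

For a symmetric matrix $\Sigma$, define
$$\Lambda(\Sigma)=\mathbb E_0\big[W^2e^{\langle\Sigma,F\rangle}\big],\qquad \mathcal T(\Sigma)=\frac1N\nabla\Lambda(\Sigma)=\frac1N\mathbb E_0\big[W^2e^{\langle\Sigma,F\rangle}F\big].$$
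Section 4 will show that an error with covariance $\Sigma$ has relative second moment $\Lambda(\Sigma)$, and that the next error has covariance $\mathcal T(\Sigma)$. This motivates the *critical batch size*
$$N_c=\inf\{n>0:\ \nabla\Lambda(\Sigma)\preceq n\Sigma\ \text{ for some }\Sigma\succeq0\}.$$
The derivative $\mathcal T'(\Sigma)$ is a linear map on symmetric matrices. Its norm below is the one induced by $\|\cdot\|_{\mathrm F}$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$e\,d\ \le\ N_c\ \le\ e\,\kappa^2\rho_\dagger d,$$
*and $N_c=e\rho_\dagger d$ if $F$ does not depend on $\tau$. For real $N>0$, let $\Gamma_0=0$ and $\Gamma_{k+1}=\mathcal T(\Gamma_k)$.*

*(a) If $N<N_c$, then $\operatorname{tr}\Gamma_k\ge\frac k\kappa\log(N_c/N)$.*

*(b) If $N>N_c$, then $\Gamma_k$ increases to a fixed point $\Gamma_\infty$, with*
$$\|\mathcal T'(\Gamma_\infty)\|\le N_c/N,\qquad \Lambda(\Gamma_\infty)\le e^{N_c/N}\rho_\dagger .$$

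The lower bound on $N_c$ and the factor $e^{N_c/N}$ involve neither $\kappa$ nor $\nu$.

## 4 Theoretical Analysis

We now relate Algorithm 1 to the map $\mathcal T$. Assumptions 1 and 2 are in force from here on, together with the following.

**Assumption 3 (Proportional Regime).** $\nu^{-1}\le N/d\le\nu$.

This is a natural scale for PG. When $Z^2\asymp d$, as for REINFORCE above, it is the scale at which the gradient variance is of order one.

### 4.1 State Evolution

In this regime the error has length of order one, so it cannot be treated as a small perturbation. However, it has no preferred direction.

**Definition.** Let $\Sigma\succeq0$ be deterministic, with trace at most a fixed constant. A random vector $X$ is *$\Sigma$-diffuse* if, for every fixed $\epsilon>0$, each inequality
$$|u^\top X|\le\epsilon,\qquad |X^\top AX-\langle A,\Sigma\rangle|\le\epsilon$$
holds w.o.p. Here $u$ is any deterministic unit vector and $A$ is any deterministic symmetric matrix with $\|A\|\le1$. The event may depend on $u$ and $A$, but the constants may not.

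Define $M(x)=\frac1N\mathbb E_x[w_x^2F]$. The first lemma says that a fit produces a diffuse error. The second says that the effect of a diffuse error depends only on $\Sigma$.

**Lemma 1.** *Fix $B$. If $\|x\|\le B$, then $x^+$ is $M(x)$-diffuse.*

**Lemma 2.** *Fix $\epsilon>0$. If $X$ is $\Sigma$-diffuse, then w.o.p.*
$$|\rho(X)-\Lambda(\Sigma)|\le\epsilon,\qquad \|M(X)-\mathcal T(\Sigma)\|_\diamond\le\epsilon .$$

No smoothness of the rewards or dynamics is needed. Alternating the two lemmas gives the limit of the algorithm.

**Theorem 2 (State Evolution).** *Fix $B$, $k\ge1$ and $\epsilon>0$, and let $\|x_0\|\le B$. Put $\Sigma_1=M(x_0)$ and $\Sigma_{j+1}=\mathcal T(\Sigma_j)$. Then w.o.p.*
$$\big|\|x_k\|^2-\operatorname{tr}\Sigma_k\big|\le\epsilon,\qquad |\rho(x_k)-\Lambda(\Sigma_k)|\le\epsilon .$$

**Remark 1.** If $F$ is constant, the values $\rho_k=\Lambda(\Sigma_k)$ obey
$$\rho_{k+1}=\rho_\dagger\exp(\rho_k\,d/N),\qquad \rho_0=\rho(x_0). \tag{4}$$
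From $x_0=0$, the ratio $\rho_k/\rho_\dagger$ is a power tower of height $k$ with base $\exp(\rho_\dagger d/N)$. For $N=3\rho_\dagger d$, it converges to about $1.86$. For $N=2\rho_\dagger d$, its values are $1.65,\ 2.28,\ 3.13,\ 4.78,\ 10.9$, and then more than $200$. At $N=N_c$ its limit is $e$, so the factor $e$ in Theorem 1(b) cannot be lowered.

**Remark 2.** Taking $k=1$ and $x_0=x_{\rm on}$ describes the fit on fresh on-policy data. Its relative second moment is $\Lambda(M(x_{\rm on}))$, or $\rho_\dagger\exp(\rho_{\rm on}d/N)$ for constant $F$. This is finite at every ratio $N/d$, so the threshold is caused by recycling.

### 4.2 Phase Transition

The next theorem is our main result.

**Theorem 3.** *Fix $\delta,\epsilon>0$.*

*(a) Suppose $N\le N_c/(1+\delta)$. From any start of bounded norm, including $x_0=0$, and for every fixed $k\ge1$, w.o.p.*
$$\log\rho(x_k)\ge\frac{(k-1)\log(1+\delta)}{2\kappa}-\epsilon .$$
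*Moreover, for every fixed $D\ge1$ there are $K_0,d_0$ such that, for $d\ge d_0$, every start and every $K$,*
$$\mathbb E\,\#\{k<K:\rho(x_k)\le D\}\le K_0+\epsilon K .$$

*(b) Suppose $N\ge(1+\delta)N_c$. There are constants $C_0,c>0$ with the following property. Let $x_0$ be either $0$ or the fit to one on-policy batch of $\lceil C_0d\rceil$ trajectories. Then w.o.p.*
$$\rho(x_k)\le e^{N_c/N}\rho_\dagger+\epsilon\qquad\text{for all }k\le\exp(c\log^2d).$$

Thus a batch of $2.7d$ trajectories is too small in every MDP satisfying our assumptions, once $d$ is large. Above $N_c$, a single on-policy batch suffices for a superpolynomial number of iterations. Some condition on the start is necessary in (b), since (4) diverges whenever $\rho_0$ exceeds its larger fixed point.

### 4.3 Eventual Collapse

The time limit in Theorem 3(b) is a property of the algorithm.

**Theorem 4.** *Fix $H\ge1$. Let $F\equiv I$ in the original coordinates, let $g_\theta$ be REINFORCE, and let $1\le|R(\tau)|\le H$ for all $\tau$. There is a constant $C$ such that, from any start, w.o.p.*
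$$\|\tilde\theta_k-\theta\|\ge d^{1/4}\quad\text{and}\quad\|v_k\|\le e^{-\sqrt d/4}\qquad\text{for all }\ \exp(C\log^2d)\le k\le\exp(d^{1/4}).$$

This holds however large the fixed ratio $N/d$ is. Eventually one trajectory receives nearly all the weight, and the fit copies its exploration noise. The later batches are then degenerate as well. Every $v_k$ remains unbiased, yet all the values observed during this period are essentially zero, whatever the true gradient is.

## 5 Related Works

**Active Importance Sampling** Hanna et al. (2017) and Liu and Zhang (2024) design behavioral policies for policy evaluation. Papini et al. (2024) treat PG, and Molaei et al. (2026) consider an actor-critic version. The guarantees of Papini et al. assume fresh on-policy data and realizability, so they do not cover Algorithm 1. Their bound on the KL error of one fit shows no explicit factor $d$. It uses the inequality $\mathbb E\|X\|^2\le\sigma^2$ for a $\sigma$-subgaussian vector, which needs a factor $d$, as a standard Gaussian shows. We do not use that bound.

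**Cross-Entropy in High Dimension** Refitting a proposal on its own weighted samples is the basic step of the cross-entropy method (de Boer et al., 2005), also used in control by Kappen and Ruiz (2016). The closest analyses concern Gaussian reliability problems. Beh, Shadmi and Simatos (2023) show that polynomially many samples suffice for a fixed number of iterations. Beh, Morio and Simatos (2025) find a phase transition at a superlinear sample size for one weighted covariance estimate under a prescribed proposal. Those works also learn the covariance, which we keep fixed. To our knowledge, no earlier work gives the exact limit of the iteration for $N\asymp d$, its critical constant, or its lifetime. This appears to be so even for a single Gaussian mean, the case $T=1$, $F\equiv I$.

**Degenerate Weights and Self-Training** Weight collapse for a given proposal is well understood (Bengtsson et al., 2008; Chatterjee and Diaconis, 2018). Its effect on proposal learning has been studied by Geffner and Domke (2021) and McNamara et al. (2024). Unweighted retraining of a model on its own samples is analyzed by Bertrand et al. (2024) and by Barzilai and Shamir (2025). In our setting the population update is constant, and all instability comes from the feedback of sampling error.

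**Techniques** The term "state evolution" comes from message passing (Donoho et al., 2009). The convergence criterion for power towers is Euler's (see Knoebel, 1981). The proof of Theorem 1 adapts the method of supersolutions and stable minimal solutions for equations such as $-\Delta u=\lambda e^u$ (Keller and Cohen, 1967; Crandall and Rabinowitz, 1975). The two-copy argument in Lemma 2 is the pairwise-correlation method of statistical query lower bounds (see Diakonikolas et al., 2017).

## 6 Practical Variants

**Damping** Cross-entropy updates are often smoothed (de Boer et al., 2005). For fixed $\eta\in(0,1]$, replace the update by $x_{k+1}=(1-\eta)x_k+\eta x_k^+$. This multiplies the effective batch size by exactly $(2-\eta)/\eta$.

**Proposition 1.** *Start the damped algorithm at $x_0=0$. Put $N_\eta=N(2-\eta)/\eta$ and*
$$\Sigma_0=0,\qquad\Sigma_{k+1}=(1-\eta)^2\Sigma_k+\eta^2\mathcal T(\Sigma_k).$$
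*Then the conclusions of Theorem 2 hold for every fixed $k$. If $N_\eta>N_c$, then $\Lambda(\Sigma_k)\le e^{N_c/N_\eta}\rho_\dagger$ for all $k$. If $N_\eta<N_c$, then*
$$\operatorname{tr}\Sigma_k\ge\frac{k\eta(2-\eta)}\kappa\log\frac{N_c}{N_\eta}.$$

**Moving Target** In a full PG algorithm, the fit at iteration $k$ is computed for an updated target $\theta_{k+1}$, which depends on the same batch. Small updates do not change the recursion.

**Proposition 2.** *Fix $K$ and a sequence $b_d\to0$. Let $\theta_0=\theta$, and let $\theta_{k+1}$ be any function of batches $0,\dots,k$ with $\|\theta_{k+1}-\theta\|\le b_d/\sqrt d$ for $k<K$. Suppose that*
$$\big|\|g_{\theta'}(\tau)\|-\|g_\theta(\tau)\|\big|\le\nu Z\sqrt d\,\|\theta'-\theta\|\qquad\text{for all }\theta',\tau .$$
*Then Theorem 2 holds for $k\le K$, whether the relative second moment of $\tilde\theta_k$ is computed for $\theta$ or for $\theta_k$.*

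In particular, the growth in Theorem 3(a) also occurs when the target is being optimized with sufficiently small steps.

**Defensive Samples** Suppose a fraction $\beta>0$ of each batch is on-policy and the balance heuristic is used. The weights are then at most $h/\beta$, so the relative second moment is at most $\rho_{\rm on}/\beta$ for every behavioral policy (Hesterberg, 1995). This known bound rules out divergence, although it does not guarantee an improvement over on-policy sampling.

## 7 Discussion and Conclusions

We have shown that learning a behavioral policy from its own trajectories has a sharp critical batch size, which is never below $e$ trajectories per parameter. Above it, recycling costs at most a factor $e$ for a quasi-polynomial number of iterations. Below it, the loop fails even from the exact solution.

The results are asymptotic in $d$, and we report no simulations. They make no prediction for the low-dimensional experiments of Papini et al. (2024). The statements over growing numbers of iterations assume a fixed target and no damping. It remains open to remove these two restrictions, to allow $\kappa$ to grow with $d$, and to treat softmax policies and learned covariances.

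## A Auxiliary Results

We use two published inequalities. For martingale differences $D_j$ and $q\ge2$, Burkholder's inequality (Burkholder, 1988) and Minkowski's inequality give
$$\Big\|\sum_jD_j\Big\|_q\le q\Big(\sum_j\|D_j\|_q^2\Big)^{1/2}. \tag{5}$$
For $N$ independent centered symmetric $d\times d$ matrices with $\|A_i\|\le b$, the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) gives
$$\mathbb P\Big(\Big\|\sum_iA_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{8Nb^2}\Big). \tag{6}$$

We also use the following consequence of Markov's inequality, obtained by taking $q=\log d/(4C)$ with $C\ge1$:
$$\|Y\|_q\le e^{Cq}d^{-1/2}\ \text{ for all }q\ge2\quad\Longrightarrow\quad|Y|\le d^{-1/8}\ \text{ w.o.p.} \tag{7}$$

**Lemma 3.** *Fix $B$, and let $\|x\|,\|y\|\le B$ and $q\ge2$. Under $P_x$:*

*(a) $\|L_y/L_x\|_q\le e^{Cq}$ and $\|w_x\|_q\le e^{Cq}$. Also, $\|x_{\rm on}\|^2\le8\nu$.*

*(b) $V=U-Fx$ satisfies $\mathbb E_xe^{u^\top V}\le e^{\kappa\|u\|^2/2}$ for all $u$, and $V$ is standard Gaussian if $F\equiv I$. Hence $\|u^\top U\|_q\le C\sqrt q\,\|u\|$.*

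*(c) If $A$ is symmetric and $\|A\|\le1$, then $\|U^\top AU-\langle A,F\rangle\|_2\le C\sqrt d$.*

*Proof.* For every $u$,
$$\mathbb E_x\exp\big(u^\top V-\tfrac12u^\top Fu\big)=\mathbb E_x[L_{x+u}/L_x]=1. \tag{8}$$
Since $F\preceq\kappa I$ and $\|Fx\|\le\kappa B$, this proves (b). Taking $u=t(y-x)$ in (8) gives, for all real $t$,
$$\mathbb E_x[(L_y/L_x)^t]\le\exp\big(\tfrac\kappa2|t^2-t|\,\|y-x\|^2\big).$$
This is the first bound in (a). Equation (3) and Assumption 2 give $\|x_{\rm on}\|^2\le2\log\rho_{\rm on}\le8\nu$. Next,
$$\mathbb E_x[w_x^q]=\mathbb E_{x_{\rm on}}\big[h^q(L_x/L_{x_{\rm on}})^{1-q}\big]\le e^{Cq^2}$$
by Cauchy–Schwarz, Assumption 2 and the preceding display.

For (c), we use the standard device of completing $V$ to a Gaussian. Let $\zeta$ be an independent standard Gaussian vector, and put $\tilde V=V+(\kappa I-F)^{1/2}\zeta$. By (8), $\tilde V\sim\mathcal N(0,\kappa I)$. Moreover,
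$$V^\top AV-\langle A,F\rangle=\mathbb E\big[\tilde V^\top A\tilde V-\kappa\operatorname{tr}A\mid\tau\big].$$
By Jensen's inequality, the left side has second moment at most $2\kappa^2d$. Replacing $V$ by $U=V+Fx$ changes it by at most $C(1+\|V\|)$, and $\mathbb E_x\|V\|^2\le\kappa d$. ∎

**Lemma 4.** *Let $\mathcal K$ be a self-adjoint linear map on symmetric matrices that preserves $\preceq$. If $\mathcal KD\preceq rD$ for some $D\succ0$, then $\|\mathcal K\|\le r$.*

*Proof.* Any symmetric $A$ satisfies $-tD\preceq A\preceq tD$ for some $t$. Hence $-tr^jD\preceq\mathcal K^jA\preceq tr^jD$ for all $j$. So every eigenvalue of $\mathcal K$ has modulus at most $r$. ∎

## B Omitted Proofs

### B.1 Proofs of Section 3

**Proof of Theorem 1.** The map $\mathcal T$ preserves $\preceq$. Its derivative is
$$\mathcal T'(\Sigma)A=\frac1N\mathbb E_0\big[W^2e^{\langle\Sigma,F\rangle}\langle A,F\rangle F\big],$$
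which is self-adjoint, positive semidefinite and order preserving. Since $\mathbb E_0[WF]=I$, we have $\mathbb E_0[W^2F]\succ0$. Therefore any $\Sigma\succeq0$ with $\nabla\Lambda(\Sigma)\preceq n\Sigma$ is positive definite.

*Bounds on $N_c$.* Take such a pair $(n,\Sigma)$, and let $\mathcal KA=\mathbb E_0[W^2\langle A,F\rangle F]$. The inequality $e^y\ge ey$ gives $\mathcal K\Sigma\preceq(n/e)\Sigma$. By Lemma 4 and Jensen's inequality,
$$\frac ne\ge\frac{\langle I,\mathcal KI\rangle}d=\frac{\mathbb E_0[(W\operatorname{tr}F)^2]}d\ge\frac{(\mathbb E_0[W\operatorname{tr}F])^2}d=d .$$
Conversely, $\Sigma=I/(\kappa d)$ has $\langle\Sigma,F\rangle\le1$, so
$$\nabla\Lambda(\Sigma)\preceq e\kappa\rho_\dagger I=e\kappa^2\rho_\dagger d\,\Sigma .$$
If $F$ is constant, then $F=I$ and we may take $\kappa=1$. In that case $\langle I,\mathcal KI\rangle/d=\rho_\dagger d$, and the two bounds coincide.

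*Part (a).* Suppose $0\preceq\Sigma\preceq\Sigma'=\mathcal T(\Sigma)$. Then $\langle\Sigma'-\Sigma,F\rangle\le\kappa\operatorname{tr}(\Sigma'-\Sigma)$, so
$$\nabla\Lambda(\Sigma')\preceq e^{\kappa\operatorname{tr}(\Sigma'-\Sigma)}\nabla\Lambda(\Sigma)=Ne^{\kappa\operatorname{tr}(\Sigma'-\Sigma)}\Sigma'.$$
By the definition of $N_c$,
$$\operatorname{tr}(\mathcal T(\Sigma)-\Sigma)\ge\kappa^{-1}\log(N_c/N). \tag{9}$$
The sequence $\Gamma_k$ is increasing, so (9) applies at every step.

*Part (b).* Let $N_c/N<r<1$, and choose $\bar\Sigma\succ0$ with $\mathcal T(\bar\Sigma)\preceq r\bar\Sigma$. By induction, $\Gamma_k\preceq r\bar\Sigma$. Thus $\Gamma_k$ increases to a fixed point $\Gamma_\infty$, and $D=\bar\Sigma-\Gamma_\infty\succ0$. Since $e^y-1\ge y$,
$$\mathcal T'(\Gamma_\infty)D\preceq\mathcal T(\bar\Sigma)-\mathcal T(\Gamma_\infty)\preceq r\bar\Sigma-\Gamma_\infty\preceq rD .$$
Apply Lemma 4 and let $r\downarrow N_c/N$. This proves the bound on the derivative.

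Now put $r=N_c/N$ and $y=\langle\Gamma_\infty,F\rangle\ge0$. The derivative bound and the fixed-point equation give
$$\mathbb E_0[W^2e^yy^2]=N\langle\Gamma_\infty,\mathcal T'(\Gamma_\infty)\Gamma_\infty\rangle\le rN\|\Gamma_\infty\|_{\mathrm F}^2=r\,\mathbb E_0[W^2e^yy].$$
The function $e^y(1+y-y^2/r)$ has derivative $e^y(2+y)(1-y/r)$, so its maximum on $[0,\infty)$ is $e^r$. Hence
$$\Lambda(\Gamma_\infty)\le\mathbb E_0\big[W^2e^y(1+y-y^2/r)\big]\le e^r\rho_\dagger .\qquad∎$$

### B.2 Proofs of Section 4.1

**Proof of Lemma 1.** Note that $\operatorname{tr}M(x)\le\kappa\nu\rho(x)\le C$. Write $w_i=w_x(\tau_i)$ and $F_i=F(\tau_i)$. Put
$$Y_i=w_iU(\tau_i),\qquad S_j=\sum_{i\le j}Y_i,\qquad\bar Y=S_N/N,\qquad\hat F=\frac1N\sum_iw_iF_i .$$

*Step 1: $\bar Y$ is diffuse.* The $Y_i$ are independent, and centered by (1). Lemma 3 and Hölder's inequality give $\|u^\top Y_i\|_q\le e^{Cq}\|u\|$. By (5), with the factor $q$ absorbed into $e^{Cq}$,
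$$\|u^\top S_j\|_q\le e^{Cq}\sqrt N\|u\|.$$
In particular, $\|u^\top\bar Y\|_q\le e^{Cq}d^{-1/2}$ for unit $u$. Summing over coordinates with Minkowski's inequality also gives
$$\big\|\|Y_i\|\big\|_q\le e^{Cq}\sqrt d,\qquad\big\|\|S_j\|\big\|_q\le e^{Cq}\sqrt{Nd}.$$

For symmetric $A$ with $\|A\|\le1$, decompose
$$S_N^\top AS_N-N\,\mathbb E[Y_1^\top AY_1]=\sum_j\Big(2S_{j-1}^\top AY_j+Y_j^\top AY_j-\mathbb E[Y_j^\top AY_j]\Big).$$
The summands are martingale differences. Conditioning on $S_{j-1}$ shows that each has $L^q$ norm at most $e^{Cq}(\sqrt{Nd}+d)\le e^{C'q}d$. By (5), the sum divided by $N^2$ has $L^q$ norm at most $e^{Cq}d^{-1/2}$. By Lemma 3(c) and Cauchy–Schwarz,
$$\Big|\frac1N\mathbb E[Y_1^\top AY_1]-\langle A,M(x)\rangle\Big|\le\frac{C\sqrt d}N .$$
Now (7) shows that $\bar Y$ is $M(x)$-diffuse. In particular, $\|\bar Y\|\le C$ w.o.p.

*Step 2: $\hat F$ is close to $I$.* Use Markov's inequality, Lemma 3(a) with $q$ a small multiple of $\log d$, and a union bound. This gives $\max_iw_i\le d^{1/4}$ w.o.p.

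The matrices $w_i\mathbf 1\{w_i\le d^{1/4}\}F_i$ lie between $0$ and $\kappa d^{1/4}I$. By (1), their mean is within $\kappa\rho(x)d^{-1/4}$ of $I$. Inequality (6) therefore gives $\|\hat F-I\|\le\epsilon$ w.o.p., for every fixed $\epsilon$.

By (2), $x^+=\hat F^{-1}\bar Y$. So $\|x^+-\bar Y\|\le C\epsilon$ w.o.p., and $x^+$ is also $M(x)$-diffuse. ∎

**Proof of Lemma 2.** Let $B^2=\operatorname{tr}\Sigma+1$, so that $\|X\|\le B$ w.o.p. Put $f=(1,F/\sqrt d)$. It takes values in the Euclidean space $\mathbb R\times\mathbb R^{d\times d}$ and has norm at most $1+\kappa$. Let $G=W^2e^{\langle\Sigma,F\rangle}f$, so that $\mathbb E_0\|G\|^2\le C$. Since $1/L_x=e^{x^\top Fx}L_{-x}$,
$$\Big(\rho(x),\tfrac N{\sqrt d}M(x)\Big)=\mathbb E_0\big[W^2e^{x^\top Fx}L_{-x}f\big],\qquad\Big(\Lambda(\Sigma),\tfrac N{\sqrt d}\mathcal T(\Sigma)\Big)=\mathbb E_0[G].$$
As $d/N\le\nu$, it suffices to show that the two right sides are close at $x=X$.

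*Step 1: replacing the exponent.* Fix $t\in(0,1)$. For each $\tau$, diffuseness gives $|X^\top F(\tau)X-\langle\Sigma,F(\tau)\rangle|\le t$ w.o.p., uniformly in $\tau$. By Fubini's theorem and Markov's inequality, w.o.p. this fails only on a set of trajectories of $P_0$-measure at most $t$.

When $\|X\|\le B$, both exponents lie in $[0,\kappa B^2]$, and $W^2L_{-X}$ is bounded in $L^2(P_0)$ by Lemma 3(a). Cauchy–Schwarz then gives, w.o.p.,
$$\big\|\mathbb E_0[W^2e^{X^\top FX}L_{-X}f]-\mathbb E_0[GL_{-X}]\big\|\le C\sqrt t .$$

*Step 2: removing $L_{-X}$.* Put $\psi_x=L_{-x}-1$ and
$$\mathcal B=\{x:\ \|x\|\le B,\ \|\mathbb E_0[G\psi_x]\|>\epsilon\},\qquad\alpha=\mathbb P(X\in\mathcal B).$$
We must show that $\alpha$ is small, so assume $\alpha>0$. Let $X',X''$ be independent, each with the law of $X$ conditioned on $\mathcal B$. Consider the operator $\mathcal C=\mathbb E[\psi_{X'}\otimes\psi_{X'}]$ on $L^2(P_0)$. Sum over the coordinates $G_j$ of $G$, and bound the operator norm of $\mathcal C$ by its Hilbert–Schmidt norm:
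$$\epsilon^2\le\sum_j\langle G_j,\mathcal CG_j\rangle_{L^2}\le C\big(\mathbb E\langle\psi_{X'},\psi_{X''}\rangle_{L^2}^2\big)^{1/2}.$$
For $\|x\|,\|y\|\le B$, the identity $L_{-x}L_{-y}=L_{-x-y}e^{x^\top Fy}$ and Cauchy–Schwarz give
$$\langle\psi_x,\psi_y\rangle_{L^2}^2=\big(\mathbb E_0[L_{-x-y}(e^{x^\top Fy}-1)]\big)^2\le C\,\mathbb E_0[(x^\top Fy)^2].$$
For $t>0$, let $\alpha_t=\sup_{\|u\|=1}\mathbb P(|u^\top X|>t)$. For fixed $\tau$ and $y$, the vector $F(\tau)y$ has norm at most $\kappa B$. Therefore
$$\mathbb E[(X'^\top F(\tau)y)^2]\le\kappa^2B^2(t^2+B^2\alpha_t/\alpha).$$
Combining the last three displays gives $\epsilon^4\le C(t^2+\alpha_t/\alpha)$. Choose $t$ with $Ct^2=\epsilon^4/2$. Then $\alpha\le2C\epsilon^{-4}\alpha_t$, and $\alpha_t\le\exp(-c\log^2d)$ by diffuseness. ∎

**Proof of Theorem 2.** For $\Sigma\succeq0$,
$$\operatorname{tr}\mathcal T(\Sigma)\le\kappa\nu\Lambda(\Sigma)\le\kappa\nu\rho_\dagger e^{\kappa\operatorname{tr}\Sigma}. \tag{10}$$
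So $\operatorname{tr}\Sigma_j$ is bounded by a constant for $j\le k$. We also have $|\langle A,F\rangle|\le\kappa\|A\|_\diamond$ and $\|F\|_\diamond\le\kappa d$. Hence $\Lambda$ and $\mathcal T$ are Lipschitz for $\|\cdot\|_\diamond$ on positive semidefinite matrices of bounded trace, with constants independent of $d$.

Condition on $x_{j-1}$, and suppose its norm is bounded by a constant. For every fixed $t>0$, Lemmas 1 and 2 show that w.o.p. each of
$$\big|\|x_j\|^2-\operatorname{tr}M(x_{j-1})\big|,\qquad|\rho(x_j)-\Lambda(M(x_{j-1}))|,\qquad\|M(x_j)-\mathcal T(M(x_{j-1}))\|_\diamond$$
is at most $t$. Start from $M(x_0)=\Sigma_1$. Induction on $j\le k$ shows that w.o.p. $\|x_{j-1}\|\le C$ and $\|M(x_{j-1})-\Sigma_j\|_\diamond\le Ct$. Taking $t$ small proves the theorem. ∎

### B.3 Proofs of Sections 4.2 and 4.3

**Proof of Theorem 3(a).** Since $\Sigma_1\succeq0$, monotonicity gives $\Sigma_k\succeq\Gamma_{k-1}$. Theorems 1(a) and 2 imply that, for each fixed $k$, w.o.p.
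$$\|x_k\|^2\ge\frac{(k-1)\log(1+\delta)}\kappa-\epsilon. \tag{11}$$
The first claim follows from (3).

For the second claim, (3) shows that $\{\rho\le D\}$ lies in the ball $\{\|x\|^2\le2\log D\}$. Choose $j_0$ so that the right side of (11) exceeds $2\log D$ for $k\ge j_0$. Fix an integer $j_1\ge\max\{j_0,(j_0+1)/\epsilon\}$. For large $d$, a chain started anywhere in the ball visits it at one of the times $j_0,\dots,j_1$ with probability at most $1/j_1$.

Split time into blocks of length $j_1$, and apply the Markov property at the first visit in each block. The expected number of visits in a block is at most $j_0+1$. The total is at most $(j_0+1)(K/j_1+1)\le j_0+1+\epsilon K$. ∎

**Proof of Theorem 3(b).** By (10) and Theorem 1(b), $\operatorname{tr}\Gamma_\infty\le e\kappa\nu\rho_\dagger\le C$. Choose a constant $t\in(0,1)$ so small that
$$r:=\frac{e^{\kappa t}}{1+\delta}<1,\qquad(e^{\kappa t}-1)\,e\rho_\dagger\le\frac\epsilon2 .$$

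Suppose $\Sigma\succeq0$ and $\|\Sigma-\Gamma_k\|_\diamond\le t$. Every $\Sigma'$ on the segment between these matrices satisfies $\langle\Sigma',F\rangle\le\langle\Gamma_\infty,F\rangle+\kappa t$. Comparing quadratic forms gives $\|\mathcal T'(\Sigma')\|\le e^{\kappa t}\|\mathcal T'(\Gamma_\infty)\|\le r$. Consequently,
$$\|\mathcal T(\Sigma)-\Gamma_{k+1}\|_\diamond\le rt,\qquad\Lambda(\Sigma)\le e^{N_c/N}\rho_\dagger+\epsilon/2 .$$

Now suppose that, given the past, $x_k$ is $\Sigma$-diffuse for such a $\Sigma$. Apply Lemma 2 with tolerance $\min\{(1-r)t,\epsilon/2\}$. Then w.o.p.
$$\|x_k\|^2\le\operatorname{tr}\Gamma_\infty+2,\qquad\rho(x_k)\le e^{N_c/N}\rho_\dagger+\epsilon,\qquad\|M(x_k)-\Gamma_{k+1}\|_\diamond\le t .$$
On this event, Lemma 1 shows that $x_{k+1}$ is conditionally $M(x_k)$-diffuse. The hypothesis is thus restored at $k+1$, with constants that do not depend on $k$.

It remains to start the induction at $\Gamma_0=0$. The vector $0$ is $0$-diffuse. For the warm start, apply Lemma 1 with batch size $n=\lceil C_0d\rceil$. It shows that $x_0$ is $\Sigma$-diffuse with $\Sigma=\mathbb E_{p_\theta}[h^2F]/n$. Here $\|\Sigma\|_\diamond\le\kappa\rho_{\rm on}/C_0\le t$ if $C_0$ is large.

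Each step fails with probability at most $\exp(-c'\log^2d)$. A union bound over $k\le\exp(\frac{c'}2\log^2d)$ completes the proof. ∎

**Proof of Theorem 4.** Let $m=\tilde\theta_k-\theta$, $r=\|m\|$, and $m^+=\tilde\theta_{k+1}-\theta$. By Lemma 3(b), the scores $S_i=\nabla\log p_\theta(\tau_i)$ in the batch are independent $\mathcal N(m,I)$ vectors. For $r>0$, write
$$S_i=(r+z_i)\frac mr+\xi_i,$$
where $z_i\sim\mathcal N(0,1)$ and $\xi_i$ is an independent standard Gaussian vector in $m^\perp$. The likelihood ratio in Algorithm 1 is $e^{-r^2/2-rz_i}$. Therefore
$$m^+=\sum_i\bar w_iS_i,\qquad\bar w_i\propto|R(\tau_i)|\,\|S_i\|\,e^{-rz_i},\qquad\sum_i\bar w_i=1 .$$

Let $s=\lceil d^{1/3}\rceil$, and let $\mathcal E$ be the event that, for all $i\ne j$,
$$|z_i|\le d^{1/5},\qquad d/2\le\|\xi_i\|^2\le2d,\qquad|\xi_i^\top\xi_j|\le d/(4s).$$
Gaussian tail bounds give $\mathbb P(\mathcal E^c)\le\exp(-cd^{1/3})$, uniformly in $m$. On $\mathcal E$, we have $\|S_i\|\le4\|S_j\|$ for all $i,j$. Hence $\bar w_i\le4He^{-r(z_i-z_{\min})}$.

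*Step 1: concentrated weights give a large error.* Call $i$ *heavy* if $r(z_i-z_{\min})<3\log N$. Suppose $\mathcal E$ holds and at most $s$ indices are heavy. The other indices have total weight at most $4H/N^2$.

By Gershgorin's theorem, the Gram matrix of the heavy $\xi_i$ is at least $(d/4)I$. Projecting $m^+$ onto $m^\perp$ and using Cauchy–Schwarz for the heavy weights gives, for large $d$,
$$\|m^+\|\ge\Big(1-\frac{4H}{N^2}\Big)\sqrt{\frac d{4s}}-\frac{4H\sqrt{2d}}{N^2}\ge d^{1/4}.$$

*Step 2: a large error persists.* Let $r\ge d^{1/4}$ and $b=3d^{-1/4}\log N$. If more than $s$ indices are heavy, then the order statistics satisfy $z_{(s+1)}-z_{(1)}<b$.

Let $\Psi$ be the normal distribution function, which satisfies $\Psi'(t)/\Psi(t)\le|t|+1$. Condition on $z_{(s+1)}=y$ with $|y|\le d^{1/5}$. The $s$ smaller values are distributed as independent normals conditioned to be below $y$. For large $d$, each lies in $(y-b,y)$ with probability
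$$1-\frac{\Psi(y-b)}{\Psi(y)}\le b(|y|+b+1)\le\frac1e .$$
By Step 1, $\|m^+\|\ge d^{1/4}$ except with probability $e^{-s}+\mathbb P(\mathcal E^c)\le\exp(-cd^{1/3})$. On $\mathcal E$ we also have
$$\|v_k\|\le H(r+2\sqrt d)\,e^{-r^2/2+rd^{1/5}}\le e^{-\sqrt d/4}.$$

*Step 3: a large error is reached.* Put $r_0=(2\nu)^{-1/2}$. If $r<r_0$, the current error $x=m+x_{\rm on}$ is bounded, so Lemma 1 applies. With probability at least $1/2$,
$$\|m^+\|^2\ge\|x^+\|^2-2x_{\rm on}^\top x^+\ge\rho(x)\frac dN-\frac1{2\nu}\ge r_0^2 .$$
If $r\ge r_0$, consider the event
$$z_1\le-2\sqrt{\log N}-\frac{3\log N}{r_0},\qquad z_i\ge-2\sqrt{\log N}\ \text{ for all }i\ge2 .$$
Its probability is at least $\exp(-C\log^2d)$, which is much larger than $\mathbb P(\mathcal E^c)$. On this event only one index is heavy.

By Step 1, from any state the chain enters $\{r\ge d^{1/4}\}$ within two iterations with probability at least $\exp(-C_1\log^2d)$. It therefore enters this set by time $\exp(3C_1\log^2d)$ w.o.p. Step 2 and a union bound over the next $\exp(d^{1/4})$ iterations finish the proof. ∎

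### B.4 Proofs of Section 6

**Proof of Proposition 1.** We show by induction that $x_k$ is $\Sigma_k$-diffuse. This is clear for $k=0$. Suppose it holds for $k$. By Lemma 2, w.o.p. $x_k$ is bounded and $M(x_k)$ is within any fixed tolerance of $\mathcal T(\Sigma_k)$ in $\|\cdot\|_\diamond$.

Condition on $x_k$ and apply Lemma 1. Then w.o.p. $u^\top x_k^+$ and $(Ax_k)^\top x_k^+$ are small, and $(x_k^+)^\top Ax_k^+$ is close to $\langle A,\mathcal T(\Sigma_k)\rangle$. Expanding the linear and quadratic forms of $(1-\eta)x_k+\eta x_k^+$ completes the induction. Lemma 2 then gives the conclusions of Theorem 2.

Put $\lambda=\eta(2-\eta)$ and $\mathcal T_\eta=\nabla\Lambda/N_\eta$. The recursion reads
$$\Sigma_{k+1}=(1-\lambda)\Sigma_k+\lambda\mathcal T_\eta(\Sigma_k).$$
This map preserves $\preceq$, so the sequence increases and $\Sigma_k\preceq\mathcal T_\eta(\Sigma_k)$. If $N_\eta>N_c$, the sequence stays below the fixed point given by Theorem 1(b) for batch size $N_\eta$. If $N_\eta<N_c$, then (9) shows that each step adds at least $\lambda\kappa^{-1}\log(N_c/N_\eta)$ to the trace. ∎

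**Proof of Proposition 2.** Given the past, each batch is still an independent sample from some $P_x$. We first show that Lemma 1 holds for the modified fit when $\|x\|\le B$.

For unit vectors $u\in\mathbb R^d$ and $y\in\mathbb R^N$, Lemma 3(b) shows that $\sum_iy_iu^\top V(\tau_i)$ is subgaussian with variance proxy $\kappa$. Take a union bound over $1/4$-nets of the two spheres, and use $\|Fx\|\le\kappa B$. With probability at least $1-e^{-d}$, the matrix with columns $U(\tau_i)$ has operator norm at most $C\sqrt d$.

On this event, simultaneously for all $i$ and all $\Delta=\theta'-\theta$ with $\|\Delta\|\le b_d/\sqrt d$,
$$\Big|\log\frac{p_{\theta'}}{p_\theta}(\tau_i)\Big|=\Big|\Delta^\top\big(U(\tau_i)-F_ix_{\rm on}\big)-\tfrac12\Delta^\top F_i\Delta\Big|\le Cb_d .$$
Let $\ell=L_{x_{\rm on}}/L_x$. The modified weight is $w'=\ell\,(p_{\theta'}/p_\theta)\,\|g_{\theta'}\|/Z$, and so
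$$|w_i'-w_i|\le Cb_d(w_i+\ell_i).$$
Lemma 3(a), (5) and (7) give $\sum_i(w_i+\ell_i)^2\le CN$ w.o.p. Hence $\sum_i(w_i'-w_i)^2\le Cb_d^2N$. It follows that $\bar Y$ changes by at most $Cb_d$ in Euclidean norm, and $\hat F$ by at most $Cb_d$ in operator norm. The modified fit is therefore $M(x)$-diffuse, and the proof of Theorem 2 applies unchanged.

Finally, for each deterministic $\theta'$ as above, Lemma 3 and Hölder's inequality give $\|w'-w_x\|_2\le Cb_d$ under $P_x$. The relative second moment for the target $\theta'$ is $\mathbb E_x[w'^2]/(\mathbb E_xw')^2$. It thus equals $\rho(x)+O(b_d)$, uniformly in $\theta'$ and in $\|x\|\le B$. ∎
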